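# Co-Moving Scale Consistency Generalizes Uniformly in the Reynolds Number for Two-Dimensional Flows with Bounded Vorticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-consistent learning aims to carry a neural operator to unlabeled Reynolds numbers by checking its predictions on rescaled sub-domains. Its existing guarantee concerns Darcy flow and has a constant that depends on the scale ratio. We prove a guarantee without this dependence for the unforced Navier–Stokes equations on the two-dimensional torus, with bounded vorticity and a fixed time horizon. The sub-domains are required to move with the predicted flow.

Suppose that the model is uniformly $\varepsilon$-accurate on sub-domain problems with one fixed viscosity and speeds of order $\log(1/\varepsilon)$. Suppose also that its prediction has bounded vorticity, and that its initial error and label-free consistency loss are at most $\varepsilon$. Then the predicted vorticity is within $C\varepsilon^\gamma$ of the true one in $L^2$, after a change of variables within $C\varepsilon^\gamma$ of the identity in Lipschitz norm. Neither $C$ nor $\gamma$ depends on the target Reynolds number, and no smoothness of the data is needed. This controls the velocity and the distribution of the filtered vorticity at every length scale. The proof rests on a new stability theorem for flows with bounded vorticity, which also holds for the Euler equations. We show that the guarantee fails for fixed sub-domains, and that it fails without the change of variables.

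## 1 Introduction

**Learning across Reynolds numbers.** Neural operators [2] are trained on simulations, whose cost grows with the Reynolds number $Re$. One would like to pay for labels at low $Re$ and use the model at high $Re$.

**Self-supervision through scale consistency.** Li et al. [1] proposed a way to do this. A small piece of a flow, enlarged to unit size, solves the same equation with a larger viscosity. A prediction at high $Re$ can therefore be checked, piece by piece, against a model trained at low $Re$. Their experiments include two-dimensional Navier–Stokes flow. Their theorem [1, Theorem B.2] is for Darcy flow, and its constant depends on how far apart the training and test scales are. It leaves open whether a fixed training accuracy can serve an unlimited range of scales.

**Two obstacles.** At high $Re$, fluid crosses a small fixed window almost instantly. An error that accumulates over one turnover time is then invisible in every window. In addition, high-$Re$ flows can contain very thin structures. A tiny velocity error displaces them by more than their width, which makes the $L^2$ vorticity error of order one. A weak norm avoids the second obstacle, but gives no information about the small scales.

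**Our approach.** We let each window follow a particle of the *predicted* flow. This uses only a symmetry of the equations, and it requires no derivative of the prediction. We measure the vorticity error in $L^2$ after a change of variables whose gradient is close to the identity. Such a map may move a small eddy by many diameters, but it nearly preserves its shape, whatever its size.

All results are for unforced periodic two-dimensional flow with bounded vorticity on a fixed time interval. The contributions are the following.

- We bound the prediction error by the supervised error at one viscosity, the initial error and the co-moving consistency loss, uniformly in $Re$ (Theorem 3.2). The bound controls vorticity statistics at every scale (Corollary 3.3).
- We deduce that, for each accuracy, one finite set of labels suffices for all Reynolds numbers, provided the label-free objective is nearly minimized (Corollary 3.4).
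- We prove that vorticity depends on its initial value in a Hölder way in $L^2$, up to a near-identity bi-Lipschitz map, uniformly in the viscosity and over all data bounded by one (Theorem 4.2 and Corollary 4.3).
- We show that Theorem 3.2 becomes false if the windows are fixed or the change of variables is omitted (Section 5).

## 2 Related Work

**Neural operators and domain decomposition.** The closest work is [1]. We take from it the consistency loss, the vorticity rescaling, and the use of a partition of unity to pass from local to global. Transfer across Reynolds numbers is studied in [3, 4], and learned sub-domain models in [5, 6]. The Navier–Stokes error bounds for Fourier neural operators [7] and physics-informed networks [8] depend on higher norms of the solution, which are not uniformly bounded in our class.

**Symmetries and moving frames.** Galilean boosts have been used for data augmentation [9]. Removing the sweeping of small eddies by following a particle is classical in turbulence theory [10]. Space-time cylinders that follow the flow are used in regularity theory by Vasseur [11] and Yang [12]. Separating a forecast error into displacement and amplitude is an established idea in meteorology [13].

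**Stability with bounded vorticity.** Yudovich's argument [14] gives Hölder stability of the velocity. Lagrangian versions are due to Loeper [15], Seis [16], and Drivas and La [17]. For the vorticity in $L^2$, Crippa, Semenova and Spirito [18] obtain a rate for Hölder continuous data. Constantin, Drivas and Elgindi [19] prove continuity and the inviscid limit for all bounded data, with a modulus that depends on the datum. The failure of uniform continuity caused by sweeping is known from Himonas and Misiołek [20]. We know of no earlier $L^2$ vorticity estimate, up to bi-Lipschitz maps, that is uniform over bounded data. Our proof uses stochastic trajectories [21] and pointwise Sobolev inequalities [22]. The use of such inequalities along flows is due to Crippa and De Lellis [23]. We apply them to the displacement between two flows.

## 3 Scale Consistency

On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and for $0\le t\le T$, consider

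$$\partial_t\omega+u\cdot\nabla\omega=\nu\Delta\omega,\qquad u=K\omega:=\nabla^\perp\Delta^{-1}\omega,\qquad \omega(0)=\omega_0. \tag{1}$$

Here $\nabla^\perp=(-\partial_2,\partial_1)$. Initial data always have mean zero and satisfy $|\omega_0|\le1$, and $Re=1/\nu$. Any other bound on $\omega_0$ reduces to this one by rescaling time. The solution is unique, is smooth for $t>0$, and satisfies $|\omega|\le1$.

A **prediction** is a function $\tilde\omega\in C([0,T];L^2)\cap C(\mathbb T^2\times(0,T])$ with mean zero at each time and $|\tilde\omega|\le1$. We write $\tilde u=K\tilde\omega$. The true solution is a prediction. The case of interest is the output $\tilde\omega=\Psi(\omega_0,\nu)$ of a neural operator.

### 3.1 Scale symmetry in a moving frame

**The sub-domain problem.** Fix a training viscosity $\nu_*\in(0,1]$. Let $Q=(-\frac12,\frac12)^2$ and $Q_T=Q\times(0,T)$. Let $K_Q=\nabla^\perp\Delta_D^{-1}$, where $\Delta_D$ is the Dirichlet Laplacian on $Q$.

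An **input** $I=(a,g,H)$ consists of an initial vorticity $|a|\le1$, a boundary vorticity $|g|\le1$, and a divergence-free, curl-free field $H\in L^2(Q_T)$. The field $H$ carries the normal velocity on $\partial Q$. The sub-domain problem is

$$\partial_t\zeta+(H+K_Q\zeta)\cdot\nabla\zeta=\nu_*\Delta\zeta\ \text{ in }Q_T,\qquad \zeta(0)=a,\qquad \zeta|_{\partial Q}=g. \tag{2}$$

It has a unique solution $\zeta=\mathcal G(I)$ with $|\zeta|\le1$ (Lemma A.1).

A **local model** $\Psi_*$ is a measurable map from inputs to functions on $Q_T$ bounded by one. It may share its weights with $\Psi$. Its training class and supervised error are

$$\mathcal D_L=\{I:\|H\|_{L^2(Q_T)}\le L\},\qquad \mathrm{Err}_L(\Psi_*)=\sup_{I\in\mathcal D_L}\|\Psi_*(I)-\mathcal G(I)\|_{L^2(Q_T)}.$$

None of these objects involves $\nu$.

**Crops.** Let $\nu\le\nu_*/4$ and $\lambda=\sqrt{\nu/\nu_*}$. The crop of a prediction along a $C^1$ path $Z_t$ is

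$$\zeta(y,t)=\tilde\omega(Z_t+\lambda y,t),\qquad V(y,t)=\frac{\tilde u(Z_t+\lambda y,t)-\dot Z_t}{\lambda},\qquad I=\big(\zeta(0),\ \zeta|_{\partial Q},\ V-K_Q\zeta\big). \tag{3}$$

**Lemma 3.1 (Scale consistency of solutions).** *If $\tilde\omega$ solves (1), then $\zeta=\mathcal G(I)$ for every $C^1$ path.*

*Proof.* We have $\operatorname{div}V=0$ and $\operatorname{curl}V=\zeta$. By the chain rule,

$$(\partial_t\zeta+V\cdot\nabla\zeta-\nu_*\Delta\zeta)(y,t)=(\partial_t\tilde\omega+\tilde u\cdot\nabla\tilde\omega-\nu\Delta\tilde\omega)(Z_t+\lambda y,t). \tag{4}$$

The right side vanishes, and solutions of (2) are unique. ∎

**Co-moving consistency loss.** Let $Z_t(z)$ solve $\dot Z_t=\tilde u(Z_t,t)$ with $Z_0=z$. Write $\zeta_z,V_z,I_z$ for the crop along this path, and define

$$\mathcal L(\tilde\omega)^2=\int_{\mathbb T^2}\|\zeta_z-\Psi_*(I_z)\|_{L^2(Q_T)}^2\,dz. \tag{5}$$

This is an average over windows, and it does not involve the true solution.

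### 3.2 Consistency implies generalization at every Reynolds number

A **warp** is a map $\Phi=\mathrm{id}+w$, where $w:\mathbb T^2\to\mathbb R^2$ has Lipschitz constant at most $\frac12$. It is a bi-Lipschitz homeomorphism of $\mathbb T^2$.

**Theorem 3.2 (Generalization uniformly in $Re$).** *There are an absolute constant $C_0$ and constants $C,c>0$, depending only on $T$ and $\nu_*$, such that the following holds with $\gamma=\frac18e^{-C_0T}$. Let $0<\nu\le\nu_*/4$, and let $\omega$ solve (1) with mean-zero $|\omega_0|\le1$. For any prediction $\tilde\omega$, local model $\Psi_*$ and $L\ge1$, put*

$$\varepsilon=\underbrace{\mathrm{Err}_L(\Psi_*)+e^{-cL}}_{\text{supervised, at viscosity }\nu_*}+\underbrace{\|\tilde\omega(0)-\omega_0\|_2+\mathcal L(\tilde\omega)}_{\text{label-free}}.$$

*Then there are warps $\Phi_t$, measurable in $t$, such that*

$$\sup_{t\le T}\|\Phi_t-\mathrm{id}\|_{W^{1,\infty}}+\Big(\int_0^T\|\tilde\omega(t)\circ\Phi_t-\omega(t)\|_2^2\,dt\Big)^{1/2}\le C\varepsilon^\gamma. \tag{6}$$

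The data may have structure of order one at any scale, including the viscous scale $\sqrt\nu$. The estimate holds for each instance, so Jensen's inequality gives an averaged version for every distribution of $(\omega_0,\nu)$.

The following consequences do not mention the warp. For bounded $f,f'$ on $\mathbb T^2$, let $\mathcal W(f,f')$ be the 1-Wasserstein distance between the distributions of their values. For a filter $\varphi\in C^1_c(\mathbb R^2)$, let $\varphi_r=r^{-2}\varphi(\cdot/r)$.

**Corollary 3.3 (Velocity and statistics at all scales).** *In the setting of Theorem 3.2,*

$$\|\tilde u-u\|_{L^2(\mathbb T^2\times(0,T))}+\int_0^T\mathcal W(\tilde\omega,\omega)\,dt\le C\varepsilon^\gamma,\qquad \int_0^T\sup_{0<r\le1}\mathcal W(\varphi_r*\tilde\omega,\varphi_r*\omega)\,dt\le C_\varphi\varepsilon^\gamma,$$

*where $C_\varphi$ depends only on $\varphi$, $T$ and $\nu_*$.*

In particular, the enstrophy and its band-pass filtered version at each scale are predicted with time-integrated absolute error $O(\varepsilon^\gamma)$.

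**Corollary 3.4 (One finite training set).** *For each $\varepsilon\in(0,1)$ there are finitely many labels $(I_j,\mathcal G(I_j))$ and a local model built from them with the following property. For every $\nu\le\nu_*/4$ and every mean-zero $|\omega_0|\le1$, any prediction that minimizes $\|\tilde\omega(0)-\omega_0\|_2+\mathcal L(\tilde\omega)$ over all predictions, to within $\varepsilon$, satisfies (6). The labels depend only on $\varepsilon,T,\nu_*$, and $I_j\in\mathcal D_L$ with $L\le C\log(e/\varepsilon)$.*

The proofs are in Appendix D.

### 3.3 Main algorithm

The loss (5) modifies super-domain sampling [1, Algorithm 2] by moving the window.

**Algorithm 1: Co-moving super-domain sampling**

1. **Input:** models $\Psi$ and $\Psi_*$, an initial vorticity $\omega_0$, and a viscosity $\nu\le\nu_*/4$.
2. Compute $\tilde\omega=\Psi(\omega_0,\nu)$ and $\tilde u=K\tilde\omega$.
3. Draw $z$ uniformly from $\mathbb T^2$ and integrate $\dot Z_t=\tilde u(Z_t,t)$ from $z$.
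4. Form $\zeta_z$ and $I_z$ by (3).
5. **Output:** $\|\zeta_z-\Psi_*(I_z)\|^2_{L^2(Q_T)}$.

The output is an unbiased estimate of $\mathcal L^2$ with values in $[0,4T]$. The number of windows needed to estimate the loss to a given accuracy is therefore also independent of $Re$.

## 4 Scale-Invariant Stability

The proof of Theorem 3.2 passes through the solution $\theta$ of the *linear* equation driven by the predicted velocity:

$$\partial_t\theta+\tilde u\cdot\nabla\theta=\nu\Delta\theta,\qquad\theta(0)=\omega_0. \tag{7}$$

A prediction solves (1) exactly when $\tilde\omega=\theta$.

### 4.1 From sub-domains to the torus

Define the **defect** $\mathfrak d(\tilde\omega)$ by (5), with $\mathcal G$ in place of $\Psi_*$.

**Proposition 4.1 (Gluing).** *For every prediction and $0<\nu\le\nu_*/4$,*

$$\|\tilde\omega-\theta\|_{L^2(\mathbb T^2\times(0,T))}\le C(T,\nu_*)\big(\mathfrak d(\tilde\omega)^{1/2}+\|\tilde\omega(0)-\omega_0\|_2\big).$$

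The proof, in Appendix B, joins the exact sub-domain solutions with a partition of unity that moves with the flow. The motion cancels a term of order $1/\lambda$.

### 4.2 Stability up to a warp

**Theorem 4.2 (Stability).** *Let $0<\nu\le1$, let $\omega$ solve (1) with mean-zero $|\omega_0|\le 1$, and let $\tilde\omega$ be a prediction. Put $\eta=\int_0^T\|\tilde\omega-\theta\|_2\,dt$. There are warps $\Phi_t$, measurable in $t$, such that for $0<t\le T$,*

$$\|\Phi_t-\mathrm{id}\|_{W^{1,\infty}}\le C\eta^{2\gamma},\qquad\|\theta(t)\circ\Phi_t-\omega(t)\|_2\le Ct^{-1/4}\eta^{2\gamma}.$$

*Here $\gamma=\frac18e^{-C_0T}$, and $C$ depends only on $T$.*

**Corollary 4.3 (Navier–Stokes and Euler).** *Let $0\le\nu\le1$. Let $\omega,\tilde\omega$ be the bounded solutions of (1) with mean-zero data $|\omega_0|,|\tilde\omega_0|\le1$. For each $0<t\le T$ there is a warp $\Phi$ with*

$$\|\Phi-\mathrm{id}\|_{W^{1,\infty}}+t^{1/4}\|\tilde\omega(t)\circ\Phi-\omega(t)\|_2\le C(T)\,\|\tilde\omega_0-\omega_0\|_2^{2\gamma}.$$

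The proofs are in Appendix C. Classical Lagrangian stability shows that the displacement between two flows is small. We show that its *difference quotients* are small, at all separations down to $\sqrt\nu$, outside a small set of particles. This estimate closes because a change of variables with small gradient nearly commutes with the div–curl system.

## 5 Ablations

We remove each of the two new ingredients in turn. In both cases we grant a perfect local model, $\Psi_*=\mathcal G$, so that $\mathrm{Err}_L=0$ for all $L$. The proofs are in Appendix E.

**Windows that do not follow the flow.** For $b\in C^2([0,T];\mathbb R^2)$, let $\mathfrak d_b$ be the defect computed along the paths $Z_t=z+b(t)$. The choice $b=0$ is the direct comparison of two scales in [1, Algorithm 2], under the vorticity rescaling. A linear $b$ adds a Galilean boost.

**Proposition 5.1.** *Fix $b$ and any smooth prediction $\tilde\omega$ such that $\tilde u(x,t)\ne\dot b(t)$ for almost every $(x,t)$. Then $\mathfrak d_b(\tilde\omega)\to0$ as $\nu\to0$.*

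The prediction need not have any relation to (1). For example, $\tilde\omega=e^{-t}\cos2\pi x_2$ satisfies the hypothesis for every $b$. The true solution with the same datum is $e^{-4\pi^2\nu t}\cos2\pi x_2$. The loss thus tends to zero while the enstrophy error stays of order one.

**Error without a warp.**

**Proposition 5.2.** *There is $c_T>0$ with the following property. For every $\varepsilon>0$ there are $\nu\le\nu_*/4$, a datum $\omega_0$ and a prediction $\tilde\omega$ such that*

$$\mathfrak d(\tilde\omega)+\|\tilde\omega(0)-\omega_0\|_2\le\varepsilon,\qquad\|\tilde\omega-\omega\|_{L^2(\mathbb T^2\times(0,T))}\ge c_T.$$

## 6 Conclusion

For unforced periodic two-dimensional flow with bounded vorticity, over a fixed time, labels at one viscosity and a co-moving consistency loss control the prediction at every Reynolds number. The accuracy required of the training does not increase with $Re$. The control extends to the smallest structures, up to their displacement.

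**Limitations and future work.** The theorem does not cover walls, forcing or three dimensions, and its exponent decays exponentially in $T$. The errors are absolute, so they say little about scales that carry very little enstrophy. As in [1], the supervised error is a supremum over a class of inputs. We do not bound the number of labels in Corollary 3.4, or the network size and optimization effort needed to make the loss small. The last two may grow with $Re$. Algorithm 1 has not been tested numerically.

## A Standard Estimates and the Sub-Domain Operator

Constants are absolute in A.1 and C.1–C.3. Elsewhere they may depend on $T$ and, outside Appendix C, on $\nu_*$. They never depend on $\nu$. On the torus, $|x-y|$ denotes geodesic distance.

### A.1 Standard estimates

**Biot–Savart law** [24]. If $f$ has mean zero and $|f|\le1$, then $Kf$ is bounded and log-Lipschitz with absolute constants, and

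$$\|\nabla Kf\|_p\le Cp\qquad(2\le p<\infty). \tag{8}$$

A continuous divergence-free field that is uniformly log-Lipschitz in space has a unique flow. This flow preserves Lebesgue measure.

**Pointwise Sobolev inequality** [22, 23]. Let $\mathsf Mf$ be a sufficiently large absolute multiple of the Hardy–Littlewood maximal function of $|\nabla f|$. For continuous $f\in H^1(\mathbb T^2)$, all $x,y$ and all $p\ge2$,

$$|f(x)-f(y)|\le|x-y|\big(\mathsf Mf(x)+\mathsf Mf(y)\big),\qquad\|\mathsf Mf\|_p\le C\|\nabla f\|_p. \tag{9}$$

**Exponential tails.** Suppose a random variable $m\ge0$ satisfies $\|m\|_p\le Cp$ for all $p\ge2$. Expanding the exponential gives $\mathbb Ee^{cm}\le C$. Hence, for $\Lambda\ge1$ and $|h|\le1$,

$$\|(m-\Lambda)_+\|_2\le Ce^{-c\Lambda},\qquad\|hm\|_2\le\Lambda\|h\|_2+Ce^{-c\Lambda}. \tag{10}$$

**Warps.** The Jacobian $J$ of a warp satisfies $\frac14\le J\le\frac94$ and $|J-1|\le C|\nabla w|$.

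Finally, odd reflection reduces $K_Q$ to a periodic Biot–Savart operator. So $K_Q$ is bounded on $L^2(Q)$ and on $L^\infty(Q)$.

### A.2 The operator $\mathcal G$

Let $V\in L^2(Q_T)$ be divergence-free. We say that $\zeta$, with $|\zeta|\le1$, solves the linear problem with drift $V$ and data $(a,g)$ if, for every Dirichlet eigenfunction $\phi$ and almost every $t$,

$$\int_Q\zeta(t)\phi=\int_Qa\phi+\int_0^t\Big[\int_Q\zeta\,(V\cdot\nabla\phi+\nu_*\Delta\phi)-\nu_*\int_{\partial Q}g\,\partial_n\phi\Big]ds. \tag{11}$$

Classical solutions satisfy (11) by Green's formula. Problem (2) means (11) with $V=H+K_Q\zeta$.

Let $\zeta^0$ be the solution for $V=0$. It is the integral of $(a,g)$ against the caloric measure, which has an integrable density. Comparing eigenfunction coefficients gives

$$\zeta=\zeta^0+e,\qquad\partial_te-\nu_*\Delta e=-\operatorname{div}(V\zeta),\qquad e\in\mathcal E, \tag{12}$$

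where $\mathcal E=\{e\in L^2_tH^1_0\cap H^1_tH^{-1}:e(0)=0\}$. Moreover $\|e\|_{\mathcal E}\le C\|V\|_{L^2(Q_T)}$.

Equip $\mathcal D_L$ with weak-* convergence of $(a,g)$ and weak convergence of $H$. It is then compact and metrizable.

**Lemma A.1.** *Problem (2) has a unique solution, and $\mathcal G:\mathcal D_L\to L^2(Q_T)$ is continuous.*

*Proof. Uniqueness.* Let $\zeta_1,\zeta_2$ be solutions, with drifts $V_1,V_2$. Their difference $d$ is bounded, lies in $\mathcal E$, and satisfies

$$\partial_td+\operatorname{div}(V_1d+\zeta_2K_Qd)=\nu_*\Delta d.$$

Test with $d$. The term containing $V_1$ vanishes because $d^2\in H^1_0$. Thus $\frac d{dt}\|d\|_2^2\le C\|d\|_2^2$, and $d=0$. The same argument gives uniqueness for the linear problem.

*Compactness.* Let $\zeta_n$ solve linear problems whose data converge weak-* and whose drifts converge weakly in $L^2$. Then $\zeta_n^0$ converges pointwise and boundedly. The functions $e_n$ are precompact in $L^2(Q_T)$ by the Aubin–Lions lemma. Hence a subsequence of $\zeta_n$ converges strongly, and we may pass to the limit in (11).

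*Existence.* For smooth drift and smooth compatible data, the linear problem has an energy solution, which is bounded by one by the maximum principle. Approximation and compactness extend this to all drifts and data. Now send $f$ to the linear solution with drift $H+K_Qf$. This is a continuous compact self-map of the closed convex set $\{|f|\le1\}\subset L^2(Q_T)$. Schauder's theorem gives a fixed point.

Continuity of $\mathcal G$ follows from compactness and uniqueness. ∎

For a fixed prediction and viscosity, $z\mapsto I_z$ is continuous into some $\mathcal D_L$. The integral defining $\mathfrak d$ is therefore well defined.

**Lemma A.2 (Most co-moving crops lie in the training class).** *For $p\ge2$ we have $\|V_z(y,t)\|_{L^p(\mathbb T^2\times Q_T)}\le Cp$. Moreover,*

$$|\mathfrak d(\tilde\omega)-\mathcal L(\tilde\omega)|\le\mathrm{Err}_L(\Psi_*)+Ce^{-cL}.$$

*Proof.* By (9),

$$|V_z(y,t)|\le\mathsf M\tilde u(Z_t(z),t)+\mathsf M\tilde u(Z_t(z)+\lambda y,t).$$

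Since $Z_t$ preserves measure, (8) gives the first claim. By Jensen's inequality, the function $z\mapsto\|V_z-K_Q\zeta_z\|_{L^2(Q_T)}$ has $L^p$ norm at most $Cp$. Thus $\{z:I_z\notin\mathcal D_L\}$ has measure at most $Ce^{-cL}$.

The norm of $\Psi_*(I_z)-\mathcal G(I_z)$ is at most $2\sqrt T$ on this set, and at most $\mathrm{Err}_L$ off it. The triangle inequality finishes the proof. ∎

## B Proof of Proposition 4.1

Put $d_z=\mathcal G(I_z)-\zeta_z$. Then $|d_z|\le2$ and $\|d\|_{L^2(\mathbb T^2\times Q_T)}=\mathfrak d\le2\sqrt T$. On the window $Z_t(z)+\lambda Q$, write $y=(x-Z_t(z))/\lambda$ and define

$$\omega_z(x,t)=\mathcal G(I_z)(y,t),\qquad e_z=\omega_z-\tilde\omega=d_z(y,t),\qquad v_z=\lambda(K_Qd_z)(y,t).$$

Let $\mathcal P=\partial_t+\tilde u\cdot\nabla-\nu\Delta$. The drift of $\mathcal G(I_z)$ is $V_z+K_Qd_z$. Hence, in distributions on the window,

$$\mathcal P\omega_z=-\operatorname{div}(v_z\omega_z),\qquad\omega_z(0)=\tilde\omega(0).$$

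**A moving partition of unity.** Fix $0\le\chi\in C_c^\infty(Q)$ with $\int\chi=1$, and set $\chi_z(x,t)=\lambda^{-2}\chi(y)$. Since $Z_t$ preserves measure, $\int\chi_z\,dz=1$ for all $(x,t)$. Differentiating this identity shows that $\nabla\chi_z$, $\Delta\chi_z$ and

$$\chi_z':=(\partial_t+\tilde u\cdot\nabla)\chi_z=\lambda^{-2}\,V_z\cdot(\nabla\chi)(y)$$

all have integral zero in $z$.

Let $\omega^\sharp=\int\chi_z\omega_z\,dz$. The product rule gives

$$\mathcal P(\chi_z\omega_z)=\omega_z(\chi'_z+\nu\Delta\chi_z)+\omega_zv_z\cdot\nabla\chi_z-\operatorname{div}\big(\chi_z\omega_zv_z+2\nu\omega_z\nabla\chi_z\big).$$

Integrate in $z$. The three cancellations allow us to replace $\omega_z$ by $e_z$ in the terms without $v_z$. Thus $\omega^\sharp(0)=\tilde\omega(0)$ and $\mathcal P\omega^\sharp=f+\operatorname{div}F$, where

$$f=\int\big[e_z(\chi_z'+\nu\Delta\chi_z)+\omega_zv_z\cdot\nabla\chi_z\big]dz,\qquad F=-\int\big[\chi_z\omega_zv_z+2\nu e_z\nabla\chi_z\big]dz.$$

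**Estimates.** For each $(x,t)$, the measure $\lambda^{-2}\mathbf 1_{\{y\in Q\}}\,dz$ is a probability measure. So for any function $P$ on $\mathbb T^2\times Q_T$, Jensen's inequality gives

$$\Big\|\int\lambda^{-2}\mathbf 1_{\{y\in Q\}}P(z,y,t)\,dz\Big\|_{L^2_{x,t}}\le\|P\|_{L^2(\mathbb T^2\times Q_T)}.$$

Using $\nu=\nu_*\lambda^2$, $|\omega_z|\le1$ and Lemma A.2, we obtain

$$\|\omega^\sharp-\tilde\omega\|_{L^2_{x,t}}\le C\mathfrak d,\qquad\|F\|_{L^2_{x,t}}\le C\sqrt\nu\,\mathfrak d,\qquad\|f\|_{L^2_{x,t}}\le C\mathfrak d+C\|V\|_4\|d\|_4\le C\mathfrak d^{1/2}.$$

The bounded function $\omega^\sharp-\theta$ solves a heat equation with right side in $L^2_tH^{-1}$, so it lies in the energy class. Since $\operatorname{div}\tilde u=0$, the energy estimate reads

$$\sup_t\|\omega^\sharp-\theta\|_2\le C\big(\|\tilde\omega(0)-\omega_0\|_2+\|f\|_{L^2_{x,t}}+\nu^{-1/2}\|F\|_{L^2_{x,t}}\big).$$

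The last two displays prove the proposition. ∎

## C Proof of Theorem 4.2

### C.1 Particles and the construction of a warp

Put $\ell=\sqrt\nu$. A **particle** is a pair $\alpha=(x,B)$, where $x$ is uniform on $\mathbb T^2$ and $B$ is an independent planar Brownian path. Define

$$X_t=x+\int_0^tu(X_s,s)\,ds+\sqrt2\,\ell B_t,\qquad Y_t=x+\int_0^t\tilde u(Y_s,s)\,ds+\sqrt2\,\ell B_t.$$

For each continuous path $B$, subtracting $\sqrt2\,\ell B_t$ turns these equations into flows of the kind described in A.1. They are thus defined for every $\alpha$, and $X_t$ and $Y_t$ are uniformly distributed.

Let $\xi=\omega_0(x)$. Itô's formula and uniqueness for the linear advection–diffusion equation give

$$\int\omega(t)\phi=\mathbb E[\xi\phi(X_t)],\qquad\int\theta(t)\phi=\mathbb E[\xi\phi(Y_t)] \tag{13}$$

for all continuous $\phi$. The **displacement** is

$$W_t=\int_0^t\big(\tilde u(Y_s,s)-u(X_s,s)\big)ds\in\mathbb R^2.$$

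It is $C^1$ in time and satisfies $Y_t=X_t+W_t$, $|W_t|\le Ct$ and $\mathbb EW_t=0$.

Consider two particles $\alpha,\beta$, whose Brownian paths may differ. Write

$$[f]=f(\alpha)-f(\beta),\qquad\langle f\rangle=f(\alpha)+f(\beta),\qquad D_t=|X_t(\alpha)-X_t(\beta)|+\ell.$$

A random variable $\rho$ with values in $[0,\infty]$ **controls** time $t$ if

$$\min\{1,\ |[W_t]|/D_t\}\le\langle\rho\rangle\qquad\text{for all }\alpha,\beta. \tag{14}$$

For a time interval $\mathcal I$, let $\delta(\mathcal I)$ be the infimum of $\|\rho\|_2$ over all $\rho$ that control every $t\in\mathcal I$. Then $\delta(\mathcal I)\le1$ and $\delta(\{0\})=0$.

We also use the norm

$$\|f\|_*=\|(1-\nu\Delta)^{-1/2}f\|_2=\sup\Big\{\int f\phi:\ \phi\text{ smooth},\ \|\phi\|_2^2+\nu\|\nabla\phi\|_2^2\le1\Big\}.$$

In the next two lemmas, all functions are evaluated at a fixed time $t$.

**Lemma C.1.** *There is an absolute $\kappa_0\in(0,\frac14]$ with the following property. Let $\rho$ control time $t$, let $\delta=\|\rho\|_2<\infty$, and let $0<\kappa\le\kappa_0$. Then there are a warp $\Phi=\mathrm{id}+w$ and an event $E$ such that:*

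1. *$\mathbb P(E^c)\le5\delta^2/\kappa^2$;*
2. *$\|\nabla w\|_\infty\le C\kappa$ and $\|\nabla w\|_2\le C\delta$;*
3. *$|W-w(X)|\le\ell$ on $E$, and $\|\mathbf 1_E(W-w(X))\|_2\le C\ell\delta$;*
4. *$\|w\|_\infty\le C\big(\kappa+\delta+(1+t)\delta^2/\kappa^2\big)$;*
5. *$\|\theta\circ\Phi-\omega\|_*\le C\delta/\kappa$.*

*Proof.* Partition $\mathbb T^2$ into half-open squares $S$ of side $1/\lceil1/\ell\rceil\in[\ell/2,\ell]$, with lower left vertices $p_S$. Put $\rho_S^2=\mathbb E[\rho^2\mid X\in S]$, so that $\sum_S|S|\rho_S^2=\delta^2$. Call $S$ good if $\rho_S\le\kappa/2$, and set

$$E=\{\rho\le\kappa\}\cap\{X\text{ lies in a good square}\}.$$

Chebyshev's inequality gives item 1. It also shows that, for good $S$, the event $E_S=E\cap\{X\in S\}$ has probability at least $\frac34|S|$. Hence $\mathbb E[\rho\mid E_S]\le2\rho_S$. Put $w_S=\mathbb E[W\mid E_S]$.

For $\alpha,\beta\in E$ we have $\langle\rho\rangle<1$, so (14) gives $|[W]|\le\langle\rho\rangle D$. Averaging this inequality gives, for good $S$ and $S'$,

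$$|w_S-w_{S'}|\le C_1(\rho_S+\rho_{S'})|p_S-p_{S'}|,\qquad|W-w_S|\le C\ell(\rho+\rho_S)\ \text{ on }E_S. \tag{15}$$

At each vertex $p$ define, component by component,

$$w(p)=\min_{S\text{ good}}\big(w_S+C_1\kappa|p-p_S|\big),$$

and interpolate bilinearly. If no square is good, take $w=0$. By (15), $w(p_S)=w_S$ for good $S$, and $\|\nabla w\|_\infty\le C\kappa$. Also $|W-w(X)|\le C\kappa\ell$ on $E$. Choose $\kappa_0$ so that these two bounds are at most $\frac12$ and $\ell$.

For adjacent vertices,

$$|w(p_S)-w(p_{S'})|\le C\ell(\rho_S+\rho_{S'}).$$

If both squares are good, this follows from (15). Otherwise $\rho_S+\rho_{S'}>\kappa/2$, and it follows from the Lipschitz bound.

Let $\bar\rho_S$ be the sum of $\rho_{S'}$ over the four vertices $p_{S'}$ of $S$. We have shown that $|\nabla w|\le C\bar\rho_S$ on $S$. With (15), this gives $|W-w(X)|\le C\ell(\rho+\bar\rho_S)$ on $E_S$. Squaring and summing proves items 2 and 3.

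Next, $|w|\le C(1+t)$ by construction, and $\int w=\mathbb E[w(X)-W]$. Split this expectation over $E$ and $E^c$, and use that $w$ has oscillation at most $C\kappa$. This gives item 4.

For item 5, take a smooth $\phi$ with $\|\phi\|_2^2+\nu\|\nabla\phi\|_2^2\le1$. Then $\psi=\phi\circ\Phi^{-1}$ is Lipschitz, and $\|\psi\|_2+\ell\|\nabla\psi\|_2\le C$. By a change of variables and (13),

$$\int(J\,\theta\circ\Phi-\omega)\phi=\mathbb E\big[\xi\,\big(\psi(Y)-\psi(\Phi(X))\big)\big].$$

Both $Y$ and $\Phi(X)$ have densities at most $4$, and $|Y-\Phi(X)|\le|W-w(X)|$. By (9) and item 3, the event $E$ contributes at most $C\ell\delta\|\nabla\psi\|_2\le C\delta$. Its complement contributes at most $C\,\mathbb P(E^c)^{1/2}\|\psi\|_2\le C\delta/\kappa$. Finally, $|\theta|\le1$ gives $\|(J-1)\,\theta\circ\Phi\|_2\le C\|\nabla w\|_2\le C\delta$. ∎

### C.2 Difference quotients of the velocity

**Lemma C.2.** *Let $\rho\in L^2$ control time $t$, and let $\Lambda\ge1$. There is a random variable $k\ge0$ with*

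$$\|k\|_2\le C\Gamma,\qquad\Gamma:=\Lambda\|\rho\|_2+e^{-c\Lambda}+\|\tilde\omega-\theta\|_2,$$

*such that $|[\dot W]|\le\langle k\rangle D$ for every pair of particles with $|[W]|\le D$.*

*Proof.* Apply Lemma C.1 with $\kappa=\kappa_0$, and set $v=\tilde u\circ\Phi-u$. This field is continuous and belongs to $H^1$. By the chain rule,

$$|\operatorname{div}v|+|\operatorname{curl}v-(\tilde\omega\circ\Phi-\omega)|\le C|\nabla w|\,|(\nabla\tilde u)\circ\Phi|.$$

By (8), (10) and item 2, the right side has $L^2$ norm at most $C\Gamma$. By item 5, $\|\tilde\omega\circ\Phi-\omega\|_*\le C\Gamma$. Fourier series therefore give

$$\|\nabla v\|_*^2=\|\operatorname{div}v\|_*^2+\|\operatorname{curl}v\|_*^2\le C\Gamma^2.$$

Write $v=v_1+v_2$, where $v_1$ contains the modes $n\in\mathbb Z^2$ with $2\pi|n|\ell\le1$. Then

$$\|\nabla v_1\|_2+\ell^{-1}\|v_2\|_2\le C\Gamma.$$

Now $\dot W=v(X)+r$, where $r=\tilde u(Y)-\tilde u(\Phi(X))$. By (9),

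$$|r|\le|W-w(X)|\,\big(\mathsf M\tilde u(Y)+\mathsf M\tilde u(\Phi(X))\big).$$

Item 3 and (10) give $\|\mathbf 1_Er\|_2\le C\ell\Gamma$. Put

$$k_1=\mathsf Mv_1(X)+\ell^{-1}\big(|v_2(X)|+\mathbf 1_E|r|\big).$$

Then $\|k_1\|_2\le C\Gamma$. Since $D\ge\ell$, we have $|[\dot W]|\le\langle k_1\rangle D$ whenever both particles lie in $E$.

For the remaining pairs, let

$$m=\mathsf Mu(X)+\mathsf M\tilde u(Y),\qquad\text{so that}\qquad\|m\|_p\le Cp. \tag{16}$$

If $|[W]|\le D$, then $|Y(\alpha)-Y(\beta)|\le2D$, and (9) gives $|[\dot W]|\le2\langle m\rangle D$. When at least one particle lies outside $E$, this is at most $\langle k_2\rangle D$, where

$$k_2=4\Lambda\mathbf 1_{E^c}+2(m-\Lambda)_+.$$

Item 1 and (10) give $\|k_2\|_2\le C\Gamma$. Take $k=k_1+k_2$. ∎

All these objects are given by explicit formulas. If one $\rho$ controls a whole interval, then $w_t(x)$ and $k_t(\alpha)$ are jointly measurable on that interval.

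### C.3 Propagation in time

**Lemma C.3.** *There are absolute constants $A_0\ge1$ and $c_0,\tau_*>0$ such that, for $\mathcal I=[t_0,t_0+\tau]\subset[0,T]$ with $0<\tau\le\tau_*$,*

$$\delta(\mathcal I)\le A_0\big(\delta(\{t_0\})+\eta+e^{-c_0/\tau}\big).$$

*Proof.* With $m_t$ as in (16), define the event

$$\mathcal R=\Big\{\int_{\mathcal I}m_t\,dt\le1,\ \ \sup_{t\in\mathcal I}|B_t-B_{t_0}|\le1\Big\}.$$

The time average of $m_t$ has $L^p$ norm at most $Cp$, and hence exponential tails. Together with the Gaussian tail of the Brownian maximum, this gives $\mathbb P(\mathcal R^c)\le Ce^{-c/\tau}$.

For $\alpha,\beta\in\mathcal R$ and $s,t\in\mathcal I$, the equation for $X$ and (9) imply

$$D_t\le D_s+4\sqrt2\,\ell+\Big|\int_s^t\langle m_r\rangle D_r\,dr\Big|.$$

Since $\ell\le D_s$, Grönwall's inequality in either time direction yields

$$D_t\le C_2D_s\qquad(s,t\in\mathcal I),\qquad C_2=7e^2. \tag{17}$$

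Let $\rho_0\in L^2$ control $t_0$, and let $\rho\in L^2$ control all of $\mathcal I$. Let $k_t$ be given by Lemma C.2 applied to $\rho$. We claim that

$$\rho'=C_2\Big(\rho_0+\int_{\mathcal I}k_t\,dt\Big)+\mathbf 1_{\mathcal R^c}$$

also controls all of $\mathcal I$.

Only pairs with $\langle\rho'\rangle<1$ need to be checked. For such a pair, both particles lie in $\mathcal R$, and $|[W_{t_0}]|\le\langle\rho_0\rangle D_{t_0}<D_{t_0}$. As long as $|[W_s]|\le D_s$ on $[t_0,t]$, Lemma C.2 and (17) give

$$|[W_t]|\le\langle\rho_0\rangle D_{t_0}+\int_{t_0}^t\langle k_s\rangle D_s\,ds\le\langle\rho'\rangle D_t<D_t.$$

By continuity this holds throughout $\mathcal I$, which proves the claim.

Taking norms, and then infima over $\rho_0$ and $\rho$, we obtain for $\tau\le1$

$$\delta(\mathcal I)\le C_3\big(\delta(\{t_0\})+\tau\Lambda\,\delta(\mathcal I)+e^{-c\Lambda}+\eta+e^{-c/\tau}\big),$$

with $C_3\ge1$. Set $\tau_*=1/(2C_3)$ and $\Lambda=\tau_*/\tau\ge1$. Since $\delta(\mathcal I)$ is finite, the second term can be absorbed into the left side. ∎

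**Iteration.** Assume $\eta>0$, and put

$$A=3A_0,\qquad C_0=\frac{2\log A}{c_0},\qquad\sigma=\eta^{\exp(-C_0T)}.$$

Fix an absolute $\sigma_*\in(0,\kappa_0^2]$ with $\log(1/\sigma_*)\ge\max\{c_0/\tau_*,\,2\log A\}$. Suppose that $\sigma\le\sigma_*$. Define

$$\delta_n=A^n\eta,\qquad\mu_n=\log(1/\delta_n),\qquad t_0=0,\qquad t_{n+1}=t_n+c_0/\mu_n.$$

We show by induction that, while $t_n<T$,

$$\mu_n\ge\mu_0e^{-C_0t_n},\qquad\delta(\{t_n\})\le\delta_n.$$

Both statements hold for $n=0$. Assume them for $n$. The first gives $\delta_n\le\sigma\le\sigma_*$, so the next step has length at most $\tau_*$. Lemma C.3 then gives

$$\delta\big([t_n,t_{n+1}]\cap[0,T]\big)\le A_0(\delta_n+\eta+\delta_n)\le\delta_{n+1}\le A\sigma.$$

Also, since $1-x\ge e^{-2x}$ on $[0,\frac12]$,

$$\frac{\mu_{n+1}}{\mu_n}=1-\frac{\log A}{\mu_n}\ge e^{-C_0(t_{n+1}-t_n)}.$$

This completes the induction. The step lengths increase, so finitely many intervals cover $[0,T]$. **Each of them is controlled by a single $\rho$ with $\|\rho\|_2\le2A\sigma$.**

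### C.4 Conclusion of the proofs

*Proof of Theorem 4.2.* If $\eta=0$, then $\tilde\omega=\theta$ solves (1), so it equals $\omega$. If $\sigma>\sigma_*$, the theorem holds with $\Phi_t=\mathrm{id}$ and a large $C$. Otherwise, apply Lemma C.1 with the controls just constructed and $\kappa=\sigma^{1/2}$. This gives

$$\|\Phi_t-\mathrm{id}\|_{W^{1,\infty}}+\|\theta(t)\circ\Phi_t-\omega(t)\|_*\le C\sigma^{1/2}. \tag{18}$$

It remains to pass from $\|\cdot\|_*$ to $L^2$. The energy identity gives $\nu\int_0^T\|\nabla\theta\|_2^2\,dt\le\frac12$. Since $\tilde u$ is bounded, $\theta\in L^2_{\rm loc}((0,T];H^2)$, and we may test (7) with $-\Delta\theta$. Using $\|\nabla\theta\|_4^2\le C\|\theta\|_\infty\|\Delta\theta\|_2$, we find

$$\frac d{dt}\|\nabla\theta\|_2^2+2\nu\|\Delta\theta\|_2^2\le2\|\nabla\tilde u\|_2\|\nabla\theta\|_4^2\le C\|\Delta\theta\|_2.$$

Thus $\frac d{dt}\big(\nu\|\nabla\theta\|_2^2\big)\le C$. Integrate from $s$ to $t$ and average over $s\in(0,t)$. This gives $\nu\|\nabla\theta(t)\|_2^2\le C/t$. The same argument applies to $\omega$.

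For $f=\theta(t)\circ\Phi_t-\omega(t)$, it follows that

$$\|f\|_2^2\le\|f\|_*\big(\|f\|_2^2+\nu\|\nabla f\|_2^2\big)^{1/2}\le C\sigma^{1/2}t^{-1/2}.$$

Since $\sigma^{1/4}=\eta^{2\gamma}$, this and (18) prove the theorem. ∎

*Proof of Corollary 4.3.* For $\nu>0$, both $\tilde\omega$ and $\theta$ solve the linear equation in (7). Hence $\|\tilde\omega(t)-\theta(t)\|_2\le\|\tilde\omega_0-\omega_0\|_2$, and Theorem 4.2 gives the claim.

For $\nu=0$ we use [19, Theorem 1]: for a fixed bounded datum, the Navier–Stokes vorticity converges to the Euler vorticity in $L^2$, uniformly on $[0,T]$, as $\nu\to0$. At the given time $t$, a subsequence of the warps converges uniformly to a warp with the same bounds. The Jacobians are bounded below, so the compositions converge in $L^2$. The estimate passes to the limit. ∎

## D Proof of Theorem 3.2 and Its Corollaries

*Proof of Theorem 3.2.* Take $c$ from Lemma A.2. Then $\mathfrak d\le C\varepsilon$, and $\varepsilon$ is bounded in terms of $T$. Proposition 4.1 gives

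$$\eta\le\sqrt T\,\|\tilde\omega-\theta\|_{L^2_{x,t}}\le C\varepsilon^{1/2}.$$

Take the warps of Theorem 4.2, with $\Phi_0=\mathrm{id}$. They are within $C\varepsilon^\gamma$ of the identity in $W^{1,\infty}$, and

$$\|\tilde\omega(t)\circ\Phi_t-\omega(t)\|_2\le2\|\tilde\omega(t)-\theta(t)\|_2+Ct^{-1/4}\varepsilon^\gamma.$$

Squaring and integrating in time proves (6). ∎

*Proof of Corollary 3.3.* Fix $t$ and put $q=\|w\|_{W^{1,\infty}}+\|\tilde\omega\circ\Phi-\omega\|_2$. By (6), it suffices to bound each quantity at time $t$ by a multiple of $q$.

For smooth $\phi$,

$$\int(\tilde\omega-\omega)\phi=\int(\tilde\omega\circ\Phi)\,(J\,\phi\circ\Phi-\phi)+\int(\tilde\omega\circ\Phi-\omega)\phi.$$

By (9), $\|\phi\circ\Phi-\phi\|_2\le C\|w\|_\infty\|\nabla\phi\|_2$. The right side is therefore at most $Cq\|\phi\|_{H^1}$, and $\|\tilde u-u\|_2\le Cq$.

Testing against 1-Lipschitz functions that vanish at zero, and changing variables, gives

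$$\mathcal W(f,f')\le\|f\|_\infty\|J-1\|_\infty+\|f\circ\Phi-f'\|_2. \tag{19}$$

In particular $\mathcal W(\tilde\omega,\omega)\le Cq$.

Finally, lift all functions to $\mathbb R^2$ and write

$$(\varphi_r*\tilde\omega)(\Phi(x))=\int\varphi_r\big(\Phi(x)-\Phi(y)\big)J(y)\,\tilde\omega(\Phi(y))\,dy.$$

We have $|\Phi(x)-\Phi(y)-(x-y)|\le\|\nabla w\|_\infty|x-y|$. So the kernel differs from $\varphi_r(x-y)$ by at most

$$C_\varphi\|\nabla w\|_\infty\,r^{-2}\,\mathbf 1_{\{|x-y|\le C_\varphi r\}}.$$

Young's inequality gives $\|(\varphi_r*\tilde\omega)\circ\Phi-\varphi_r*\omega\|_2\le C_\varphi q$ for every $r$. Now apply (19). ∎

*Proof of Corollary 3.4.* Take $L=\max\{1,c^{-1}\log(1/\varepsilon)\}$. By Lemma A.1, $\mathcal G$ is uniformly continuous on the compact metric space $\mathcal D_L$. Choose a sufficiently fine finite net $\{I_j\}$. On $\mathcal D_L$, let $\Psi_*$ return the label of the first nearest net point, and let it return zero elsewhere. Then $\mathrm{Err}_L(\Psi_*)\le\varepsilon$.

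The true solution has defect zero by Lemma 3.1, so its loss is at most $C\varepsilon$ by Lemma A.2. Every near-minimizer therefore has objective at most $C\varepsilon$, and Theorem 3.2 applies. ∎

## E Proofs for Section 5

Let $\tilde\omega$ be smooth, and let $R$ denote the right side of (4). The comparison of eigenfunction coefficients that gave (12) shows that $d=\mathcal G(I)-\zeta$ lies in $\mathcal E$. It satisfies $|d|\le2$ and

$$\partial_td+(V+K_Qd)\cdot\nabla d-\nu_*\Delta d=-R-K_Qd\cdot\nabla\zeta. \tag{20}$$

*Proof of Proposition 5.1.* Constants may now depend on $\tilde\omega$ and $b$, but not on $z$ or $\nu$. Put $U(t)=\tilde u(z+b(t),t)-\dot b(t)$, which is bounded in $C^1$. Then $V+K_Qd=U/\lambda+O(1)$, and the right side of (20) is $O(1)$.

Test (20) with $hd$, where $h=C-U(t)\cdot y\ge0$. Since $\Delta h=0$,

$$\frac12\int_Q(hd^2)(T)+\nu_*\iint h|\nabla d|^2-\frac12\iint d^2\big(\partial_th+(V+K_Qd)\cdot\nabla h\big)=O(1).$$

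The last bracket equals $-|U|^2/\lambda+O(1)$. Hence $\iint_{Q_T}d^2|U|^2\le C\lambda$. Integrating in $z$ gives, for every $s>0$,

$$\mathfrak d_b^2\le C\lambda s^{-2}+4\,\big|\{(x,t):|\tilde u(x,t)-\dot b(t)|\le s\}\big|.$$

Let $\nu\to0$, so that $\lambda\to0$, and then let $s\to0$. ∎

*Proof of Proposition 5.2.* We use the mechanism of [20]: a weak large-scale flow shifts the phase of a short wave. Let $N\in2\pi\mathbb N$ be large, $\nu=N^{-2}$, and $A(t)=\frac12e^{-t}$. Then $\omega=A\cos Nx_2$ solves (1). For small $\epsilon>0$, set

$$s(x_1)=\epsilon\sin2\pi x_1,\qquad\vartheta=N\big(x_2-t\,s(x_1)\big),\qquad\tilde u=(0,s)-AN^{-2}\nabla^\perp\cos\vartheta.$$

The corresponding vorticity is

$$\tilde\omega=s'+A\big(1+t^2(s')^2\big)\cos\vartheta-AN^{-1}t\,s''\sin\vartheta.$$

As a function of $(x_1,t,\vartheta)$, this equals $A\cos\vartheta+O(\epsilon)$ in $C^2$, uniformly in $N$. In particular, $\tilde\omega$ is a prediction for small $\epsilon$, and $\|\tilde\omega(0)-\omega_0\|_2\le C\epsilon$.

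We have $(\partial_t+\tilde u\cdot\nabla)\vartheta=0$ and $\nu|\nabla\vartheta|^2=1+O(\epsilon)$. Thus $(\partial_t+\tilde u\cdot\nabla)\tilde\omega$ and $\nu\Delta\tilde\omega$ both equal $-A\cos\vartheta+O(\epsilon)$, and $|R|\le C\epsilon$. Also $|\nabla\zeta|\le C\lambda N\le C$. Testing (20) with $d$ and applying Grönwall's inequality gives $\mathfrak d(\tilde\omega)\le C\epsilon$.

On the other hand,

$$\|\tilde\omega(t)-\omega(t)\|_2^2=A(t)^2\int_0^1\big(1-\cos(Nt\epsilon\sin2\pi x_1)\big)dx_1+O(\epsilon).$$

For fixed $\epsilon$ and $t>0$, the integral tends to $1$ as $N\to\infty$. Choose $\epsilon$ small in terms of $\varepsilon$, $T$ and $\nu_*$, and then choose $N$ large. The claim follows with $c_T^2=\frac12\int_0^TA(t)^2\,dt$. ∎
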